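\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Global Margin Maximization with Two-Layer Networks\\
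via Noisy Gradient Descent: Polynomially Many Steps in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many neurons and gradient steps a two-layer network needs in order to attain the largest margin achievable at any width. We consider gradient descent on all weights, with weight decay and isotropic Gaussian noise that is switched off at the end of training. For smooth $2$-homogeneous neurons and arbitrary data, we prove that this algorithm reaches the global optimum up to error $\eps$ in a number of steps polynomial in $1/\eps$, the inverse weight decay, and an \emph{effective dimension}. For standard neurons the effective dimension is logarithmic in the sample size. As a consequence, for any $n$ points in the unit ball of $\R^d$ that some ReLU network separates with margin $\gamma$, training with a slightly rounded ReLU yields a ReLU network whose margin is within a factor $1-\eps$ of the maximum. It takes $\poly(\log n,1/\gamma,1/\eps)\cdot\log d$ steps, and the width $n^{\poly(1/\gamma,1/\eps)}$ does not depend on $d$. Earlier guarantees were conditional and gave no rate, changed the way neurons move, or required exponential time. We also show that, in our general setting, exponential dependence of the width on the effective dimension and the inverse weight decay cannot be avoided.
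\end{abstract}

\section{Introduction}

The margin of a neural network controls its test error regardless of how many parameters it has. For two-layer ReLU networks, the best normalized margin over all widths is the margin in the variation norm. Predictors attaining it adapt to low-dimensional structure and can outperform kernel methods \cite{bach17,wei19,cb20}. These benefits are only available if training finds such a predictor, which requires solving a non-convex problem globally.

At a fixed width, gradient flow on a homogeneous network that has fit the data converges in direction to a KKT point of the margin problem \cite{lyu20,ji20}. This point need not even be a local optimum \cite{vardi22}. Global guarantees come from taking the width to infinity. Chizat and Bach \cite{cb18,cb20} proved that if the infinite-width flow converges, then its limit is globally optimal. They left open the problem of quantifying the required width and training time \cite{cb20,bc22}. Progress on this problem has been limited in two ways.

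\begin{itemize}
\item \textbf{Polynomial rates require special dynamics.} Wei, Lee, Liu and Ma \cite{wei19} obtain a time polynomial in the dimension for an infinitely wide network whose neurons are continually deleted and resampled from the sphere. Finite-width results freeze the directions of the neurons or let them rotate very slowly, and their width is exponential in the input dimension \cite{chizat22sparse,telgarsky23}.
\item \textbf{Rates for Gaussian noise are exponential.} Gradient descent with Gaussian noise has been analyzed through a log-Sobolev inequality (LSI), for bounded neurons and with exponentially many iterations \cite{nitanda22,chizat22mfld,mwe24}. The hypotheses of this theory fail when the output weights are unconstrained and trained together with the inner weights \cite{wang24}.
\end{itemize}

\subsection{Our Contributions}

Our first question concerns the training time.
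\begin{center}
\emph{Does noisy gradient descent on a finite two-layer network reach the global maximum margin\\ in polynomially many steps, on arbitrary data?}
\end{center}
We show that it does. Theorem~\ref{thm:main} gives a polynomial iteration bound for minimizing a smooth, Lipschitz convex risk with weight decay. It is unconditional, holds in discrete time, and applies even when training starts at a spurious local minimum. Corollaries~\ref{cor:margin} and~\ref{cor:relu} deduce margin maximization. The second question concerns the size of the network.
\begin{center}
\emph{Must the width grow with the input dimension?}
\end{center}
It need not. The logarithm of the required width is linear in an effective dimension $\deff$, which is $O(\log n)$ for standard neurons. Proposition~\ref{prop:lower} shows that this linear dependence is optimal under our assumptions.

\subsection{Related Works}

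\paragraph{Homogeneous mean-field networks.} Away from optimality, a homogeneous network has directions along which a small neuron grows exponentially. This mechanism is due to \cite{cb18,wei19}, and our proof relies on it. Petit, Poon and Peyr\'e \cite{ppp26} recently extended it to further architectures, again assuming that the flow converges. Without noise, ReLU networks can fail at arbitrarily large width \cite{boursier24}. The closest result to ours is that of \cite{wei19}. Section~\ref{sec:why} explains why its argument does not cover Gaussian noise.

\paragraph{Langevin dynamics for neural networks.} Noisy training of wide networks was studied in \cite{mei18}, and LSI-based rates were proved in \cite{nitanda22,chizat22mfld}. We follow \cite{suzuki23,mwe24} in writing weight decay and entropy as a single relative entropy with respect to a Gaussian. From Mousavi-Hosseini, Wu and Erdogdu \cite{mwe24} we also take the observation that Gaussian perturbations of a neuron should be measured through their effect on the pre-activations, which replaces the ambient dimension by an effective one. Our time discretization uses the interpolation of \cite{vw19}, in the non-convex form of \cite{balasubramanian22}.

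\paragraph{Notation.} For vectors, $\norm{\cdot}$ is the Euclidean norm. For matrices it is the operator norm, and $\norm{\cdot}_{\mathrm F}$ is the Frobenius norm. Norms, seminorms and inner products of a collection $\Theta=(\theta_1,\dots,\theta_m)$ of neurons are normalized, so that $\norm{\Theta}^2=\frac1m\sum_j\norm{\theta_j}^2$. The Wasserstein distance $W_2$ uses this normalized norm. We write $u_+=\max(u,0)$, and $\lesssim$ hides absolute constants.

\section{Preliminaries: Homogeneous Networks and Noisy Gradient Descent}

\paragraph{Model.} A neuron with parameter $\theta\in\R^p$ has outputs $\Psi(\theta)=(\Psi_1(\theta),\dots,\Psi_n(\theta))$ on the training set. Given a risk $L:\R^n\to[0,\infty)$ and weight decay $\lambda\in(0,1]$, the network output and the objective are
\[
f_\Theta=\frac1m\sum_{j=1}^m\Psi(\theta_j),\qquad J(\Theta)=L(f_\Theta)+\frac\lambda2\norm{\Theta}^2 .
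\]
We denote by $J^*$ the infimum of $J$ over networks of \emph{all} widths. We call $r(\Theta)=\nabla L(f_\Theta)$ the residual, and set
\[
g(\theta;r)=\sum_{i=1}^n r_i\nabla\Psi_i(\theta),\qquad G(\Theta)=\big(g(\theta_j;r(\Theta))\big)_{j=1}^m .
\]
Thus $G(\Theta)+\lambda\Theta$ is the gradient of $J$ for the normalized inner product.

\paragraph{Algorithm.} Fix a noise scale $s>0$, a step size $\eta>0$, a horizon $K$, and a deterministic starting point $V^0=(v_j^0)_{j\le m}$, for instance $V^0=0$. Draw $\theta_j^0\sim N(v_j^0,s^2I_p)$ independently, and draw $k$ uniformly from $\{0,\dots,K-1\}$. With independent standard Gaussian vectors $\xi_j^l$, iterate
\begin{equation}\label{eq:alg}
\theta_j^{l+1}=(1-\lambda\eta)\theta_j^l-\eta\,g\big(\theta_j^l;r(\Theta^l)\big)+\mathbf 1\{l<k\}\,\sigma\xi_j^l,
\qquad \sigma^2=s^2\lambda\eta(2-\lambda\eta).
\end{equation}
The output $\Theta^{\mathrm{out}}$ is the last iterate after $k$ noisy steps and $K'=\lceil\ln(3p)/(\lambda\eta)\rceil$ noiseless steps. For $2$-homogeneous neurons, the change of variables $\theta_j\mapsto\theta_j/\sqrt m$ turns \eqref{eq:alg} into ordinary noisy gradient descent with step size $\eta$ on the unnormalized network $\sum_j\Psi(\theta_j)$.

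\section{Global Optimization with Weight Decay}\label{sec:main}

We make one assumption on the risk and one on the neurons.

\begin{assumption}\label{as:risk}
The risk $L$ is convex and differentiable, and $L(0)\le2$. For some $\beta\ge1$ and all $f,f'\in\R^n$, we have $\norm{\nabla L(f)}_1\le1$ and $\norm{\nabla L(f)-\nabla L(f')}_1\le\beta\norm{f-f'}_\infty$.
\end{assumption}

For example, the average logistic loss satisfies this with $\beta=1$.

\begin{assumption}\label{as:neuron}
For each $i$, $\Psi_i(\theta)=\psi_i(A_i\theta)$, where $A_i$ is a matrix with $\norm{A_i}\le1$, the gradient of $\psi_i$ is $1$-Lipschitz, and $\psi_i(tz)=t^2\psi_i(z)$ for all $t\ge0$.
\end{assumption}

\begin{definition}[Effective dimension]
Let $\deff=\max_i\norm{A_i}_{\mathrm F}^2+\ln(3n)$.
\end{definition}

Up to a constant, $\deff$ bounds the mean square of the largest change in a pre-activation $A_i\theta$ caused by adding a standard Gaussian vector to $\theta$.

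\begin{example}\label{ex:neurons}
Let $x_1,\dots,x_n$ lie in the unit ball of $\R^d$. A bias can be included as a constant coordinate.
\begin{enumerate}
\item \emph{Squared ReLU} \cite{cb20}. Pair a positive and a negative unit, so that $\theta=(w,w')$ and $\Psi_i(\theta)=\frac12\ip{w}{x_i}_+^2-\frac12\ip{w'}{x_i}_+^2$. Then $\deff\le2+\ln(3n)$.
\item \emph{Rounded ReLU with both layers trained.} For $\rho\in(0,1]$, let
\[
\phi_\rho(a,u)=\frac{(u+\rho a)_+^2-(u-\rho a)_+^2}{4\rho}.
\]
This equals $au_+$ unless $|u|<\rho|a|$, and $|\phi_\rho(a,u)-au_+|\le\rho a^2/4$ everywhere. It is $C^1$ and piecewise quadratic, with Hessians of norm at most $1/\rho$. Hence $\theta=(a,w)$ and $\Psi_i(\theta)=\rho\,\phi_\rho(a,\ip{w}{x_i})$ satisfy Assumption~\ref{as:neuron}, with $\deff\le2+\ln(3n)$.
\item \emph{Generic neurons.} Any $2$-homogeneous $\Psi_i$ with a $1$-Lipschitz gradient is covered by $A_i=I_p$, with $\deff=p+\ln(3n)$.
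\end{enumerate}
\end{example}

\subsection{Width and Iteration Complexity}

The following is our main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ for which the following holds. Suppose Assumptions~\ref{as:risk} and~\ref{as:neuron} hold and $J(V^0)\le2$. Let $\eps\in(0,1]$ and $0<s^2\le c\lambda\eps^2/\deff$, and put
\[
H=\frac1{s^2\lambda^3\eps},\qquad T=\frac H{\lambda\eps}.
\]
If the step size, the horizon and the width satisfy
\begin{equation}\label{eq:params}
\eta\le\frac{c\lambda^5\eps^2}{\beta^4T^3},\qquad K\ge\frac{\beta^2T^3}{\eta\lambda^3\eps^2},\qquad m\ge\beta^4e^{CH},
\end{equation}
then $J(\Theta^{\mathrm{out}})\le J^*+C\eps$ with probability at least $0.99$.
\end{theorem}

With the largest permitted $s$ and $\eta$ and the smallest permitted $K$, the total number of steps and the sufficient width are
\[
K+K'\le\poly(\deff,\beta,1/\lambda,1/\eps)\cdot\ln(3p),\qquad m=\beta^4\exp\big(O(\deff\lambda^{-4}\eps^{-3})\big).
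\]
The same number of steps works at every larger width. The degree of the polynomial is an absolute constant, which we have not optimized. Table~\ref{tab:compare} places the theorem among earlier guarantees.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
\bf Work & \bf Dynamics & \bf Width & \bf Time\\
\midrule
\cite{cb18,cb20,ppp26} & gradient flow & infinite & no rate, convergence assumed\\
\cite{wei19} & flow with neuron resampling & infinite & polynomial, including in $d$\\
\cite{wang24} & Gaussian noise, output layer solved exactly & infinite & exponential in $1/\eps$\\
\cite{mwe24} & Gaussian noise, output layer frozen & $d\,e^{\tilde O(\deff)}$ & $d\,e^{\tilde O(\deff)}$ steps\\
\bf Theorem~\ref{thm:main} & Gaussian noise, all weights trained & $e^{O(\deff)}$ & $\poly(\deff,1/\eps)\log d$ steps\\
\bottomrule
\end{tabular}
\caption{Global guarantees for two-layer networks. Widths are shown at fixed accuracy and regularization. The work \cite{mwe24} concerns learning multi-index models and defines $\deff$ through the input covariance.}
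\label{tab:compare}
\end{table}

All of the exponential cost in Theorem~\ref{thm:main} lies in the width. Under our assumptions it cannot be removed.

\begin{proposition}\label{prop:lower}
For all $1\le D\le p$, there is an instance of Assumptions~\ref{as:risk} and~\ref{as:neuron} with $\beta=1$, $\deff=D+\ln3$ and $\lambda=D/(400p)$ that has the following property. For $V^0=0$ and any $s,\eta$, with probability at least $1-mM\exp(-D/(3200\lambda))$, the first $M$ iterates of \eqref{eq:alg} all satisfy $J\ge J^*+1/2$.
\end{proposition}

Thus polynomially many steps require $\ln m=\Omega(\deff/\lambda)$ in general.

\subsection{Why Polynomially Many Steps Suffice}\label{sec:why}

We describe the argument informally here; Appendix~\ref{app:main} contains the proof. Suppose the residual stays nearly constant, and some direction has correlation with it larger than $\lambda$. A neuron placed in that direction grows exponentially, which eventually contradicts the bound on $\norm{\Theta}$ that weight decay enforces.

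Resampling, as in \cite{wei19}, can supply such neurons at an exponentially small rate, so it has almost no effect on the objective. Gaussian noise instead perturbs every neuron, and it moves only a fraction $e^{-O(H)}$ of them into position, where $H\propto s^{-2}$. These neurons need a time proportional to $s^{-2}$ to become visible. Meanwhile the noise feeds the objective at a rate proportional to $s^2$. Reducing $s$ therefore does not reduce the total disturbance, and a descent argument for $J$ cannot show that the residual stays constant for long enough.

We use the free energy of the joint law of all neurons instead. It is monotone up to discretization error, so this law barely moves during most time windows. That alone is insufficient, because a stationary law is compatible with a moving trajectory. We therefore condition on a quantized version of the residual at the start of the window. This reveals $o(m)$ bits, so it has a negligible effect on the free energy per neuron. The conditional laws then barely move either, which forces the residual itself to stay in place. The argument needs neither an LSI nor a comparison with the infinite-width limit.

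\section{Reaching the Maximum Margin}\label{sec:margin}

Given labels $y_i\in\{\pm1\}$, define the normalized margin and its supremum over all widths by
\[
\gamma(\Theta)=\frac{\min_iy_i(f_\Theta)_i}{\norm{\Theta}^2/2},\qquad \gamma^*=\sup_{m,\ \Theta\ne0}\gamma(\Theta).
\]
Assumption~\ref{as:neuron} gives $\gamma^*\le1$. As in \cite{cb20}, we train on a logarithmic transform of the exponential loss, which normalizes its gradient:
\begin{equation}\label{eq:softmax}
L(f)=\frac1\beta\ln\Big(1+\sum_{i=1}^ne^{\beta(1-y_if_i)}\Big).
\end{equation}

\begin{corollary}\label{cor:margin}
Suppose Assumption~\ref{as:neuron} holds, $\gamma^*\ge\gamma_0>0$, and $\eps\in(0,1)$. There are choices of $\lambda,\beta,s,\eta,K$, depending only on $n,\deff,\gamma_0,\eps$, with the following property. For every $m\ge\exp(O(\deff\gamma_0^{-7}\eps^{-3}))$, algorithm \eqref{eq:alg} with the risk \eqref{eq:softmax} and $V^0=0$ takes $\poly(\deff,1/\gamma_0,1/\eps)\cdot\ln(3p)$ steps, and
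\[
\P\big(\gamma(\Theta^{\mathrm{out}})\ge(1-\eps)\gamma^*\big)\ge0.99 .
\]
\end{corollary}

This applies directly to the squared ReLU. For the ReLU itself, let $\gamma_\relu(\Theta)$ and $\gamma_\relu^*$ be defined as above with $\Psi_i(a,w)=a\ip{w}{x_i}_+$. Then $\gamma_\relu^*$ is the variation-norm margin studied in \cite{wei19,cb20}.

\begin{corollary}\label{cor:relu}
Let $x_1,\dots,x_n$ be any labeled points in the unit ball of $\R^d$ with $\gamma_\relu^*\ge\gamma_0>0$, and let $\eps\in(0,1)$. Train both layers by \eqref{eq:alg}, using the rounded neurons of Example~\ref{ex:neurons} with $\rho=\eps\gamma_0/2$. With suitable hyperparameters, any width $m\ge(3n)^{\poly(1/\gamma_0,1/\eps)}$ and $\poly(\ln(3n),1/\gamma_0,1/\eps)\cdot\ln(3d)$ steps suffice to obtain
\[
\P\big(\gamma_\relu(\Theta^{\mathrm{out}})\ge(1-\eps)\gamma_\relu^*\big)\ge0.99 .
\]
\end{corollary}

\noindent\textbf{Remark.} Rounding is used only during training, and the conclusion concerns the exact ReLU network. For fixed $\gamma_0$ and $\eps$, the total computation is polynomial in $n$ and $d$. A total cost that is also polynomial in $1/\gamma_0$ should not be expected. It would give an efficient learner for intersections of halfspaces with small integer weights, which is cryptographically hard \cite{ks09}.

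\section{Conclusion}

We proved that gradient descent with weight decay and Gaussian noise reaches the global maximum margin of a finite two-layer network in polynomially many steps. For standard neurons the width does not depend on the input dimension, and the number of steps depends on it only logarithmically. Several questions remain.

\begin{itemize}
\item Our proof uses both the noise and the weight decay. It does not remove the convergence assumption from the noiseless, unregularized theorem of \cite{cb20}.
\item The exponents are large, and the upper and lower bounds on $\ln m$ match in $\deff$ but not in $\lambda$. The lower bound also uses a specially constructed neuron.
\item We round the kink of the ReLU during training. We do not know whether exact subgradient steps admit a polynomial iteration bound on arbitrary data.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{ags08} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2008.
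\bibitem{bach17} F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR}, 2017.
\bibitem{bc22} F.~Bach and L.~Chizat. Gradient descent on infinitely wide neural networks: Global convergence and generalization. \emph{ICM}, 2022.
\bibitem{balasubramanian22} K.~Balasubramanian, S.~Chewi, M.~A. Erdogdu, A.~Salim, and S.~Zhang. Towards a theory of non-log-concave sampling: First-order stationarity guarantees for Langevin Monte Carlo. \emph{COLT}, 2022.
\bibitem{boursier24} E.~Boursier and N.~Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791, 2024.
\bibitem{chizat22mfld} L.~Chizat. Mean-field Langevin dynamics: Exponential convergence and annealing. \emph{TMLR}, 2022.
\bibitem{chizat22sparse} L.~Chizat. Sparse optimization on measures with over-parameterized gradient descent. \emph{Mathematical Programming}, 2022.
\bibitem{cb18} L.~Chizat and F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.
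\bibitem{cb20} L.~Chizat and F.~Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. \emph{COLT}, 2020.
\bibitem{ji20} Z.~Ji and M.~Telgarsky. Directional convergence and alignment in deep learning. \emph{NeurIPS}, 2020.
\bibitem{ks09} A.~Klivans and A.~Sherstov. Cryptographic hardness for learning intersections of halfspaces. \emph{JCSS}, 2009.
\bibitem{lyu20} K.~Lyu and J.~Li. Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}, 2020.
\bibitem{mei18} S.~Mei, A.~Montanari, and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS}, 2018.
\bibitem{mwe24} A.~Mousavi-Hosseini, D.~Wu, and M.~A. Erdogdu. Learning multi-index models with neural networks via mean-field Langevin dynamics. arXiv:2408.07254, 2024.
\bibitem{nitanda22} A.~Nitanda, D.~Wu, and T.~Suzuki. Convex analysis of the mean field Langevin dynamics. \emph{AISTATS}, 2022.
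\bibitem{ppp26} R.~Petit, C.~Poon, and G.~Peyr\'e. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.
\bibitem{rt12} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem{suzuki23} T.~Suzuki, D.~Wu, K.~Oko, and A.~Nitanda. Feature learning via mean-field Langevin dynamics: Classifying sparse parities and beyond. \emph{NeurIPS}, 2023.
\bibitem{telgarsky23} M.~Telgarsky. Feature selection and low test error in shallow low-rotation ReLU networks. \emph{ICLR}, 2023.
\bibitem{vardi22} G.~Vardi, O.~Shamir, and N.~Srebro. On margin maximization in linear and ReLU networks. \emph{NeurIPS}, 2022.
\bibitem{vw19} S.~Vempala and A.~Wibisono. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. \emph{NeurIPS}, 2019.
\bibitem{wang24} G.~Wang, A.~Mousavi-Hosseini, and L.~Chizat. Mean-field Langevin dynamics for signed measures via a bilevel approach. \emph{NeurIPS}, 2024.
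\bibitem{wei19} C.~Wei, J.~D. Lee, Q.~Liu, and T.~Ma. Regularization matters: Generalization and optimization of neural nets v.s.\ their induced kernel. \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendix
\section{Proofs of Section~\ref{sec:main}}\label{app:main}

Throughout this appendix we work under the hypotheses of Theorem~\ref{thm:main}, with $c$ small enough and $C$ large enough. Constants hidden by $\lesssim$ and $O(\cdot)$ do not depend on $c$ or $C$. Set
\[
\alpha=\lambda\eps,\qquad \tau=\lambda s^2,\qquad \zeta=s\sqrt{\deff}.
\]
The hypotheses imply
\begin{equation}\label{eq:small}
\zeta^2\le c\lambda\eps^2=c\alpha^2/\lambda,\qquad H\ge\deff\lambda^{-4}\eps^{-3},\qquad \eta\le c\alpha^2,\qquad \eta T\le c\alpha .
\end{equation}

Until the second half of Section~\ref{app:finish}, we study the process in which the noise is never switched off. It agrees with the algorithm up to step $k$. Write $r^l=r(\Theta^l)$, and decompose $\Theta^l=V^l+Z^l$, where
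\begin{equation}\label{eq:split}
V^{l+1}=(1-\lambda\eta)V^l-\eta G(\Theta^l),\qquad z_j^{l+1}=(1-\lambda\eta)z_j^l+\sigma\xi_j^l .
\end{equation}
By the choice of $\sigma$, for each $l$ the vectors $z_1^l,\dots,z_m^l$ are i.i.d.\ $N(0,s^2I_p)$. Violations of optimality are measured by
\[
\kappa_l=\max_{\norm{\theta}=1}\big(-2\ip{r^l}{\Psi(\theta)}\big)\le1 .
\]

After the moment bounds of Section~\ref{app:moments}, the proof has three steps.
\begin{enumerate}
\item Section~\ref{app:unstable} shows that if $\kappa_l\ge\lambda+\alpha$, then the residual must move within time $O(T)$.
\item Section~\ref{app:slow} shows that the residual barely moves in most windows of that length.
\item Section~\ref{app:finish} converts the resulting bound on $\kappa_l$ into a bound on the objective, and treats the noiseless phase.
\end{enumerate}

\subsection{Moment Bounds}\label{app:moments}

Define the seminorm $\norm{\theta}_A=\max_i\norm{A_i\theta}\le\norm{\theta}$. Since $\nabla\psi_i(0)=0$, Assumption~\ref{as:neuron} and Euler's identity give, for $\norm{r}_1,\norm{r'}_1\le1$,
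\begin{equation}\label{eq:g}
\begin{gathered}
\norm{g(\theta;r)}\le\norm{\theta}_A,\qquad \ip{\theta}{g(\theta;r)}=2\ip{r}{\Psi(\theta)},\\
\norm{g(\theta;r)-g(\theta';r')}\le\norm{\theta-\theta'}_A+\norm{r-r'}_1\norm{\theta'}_A .
\end{gathered}
\end{equation}
Let $B=\max(\norm{\Theta}_A,\norm{\Theta'}_A)$. Integrating $\nabla\psi_i$ along segments and applying Cauchy--Schwarz over the neurons gives the first inequality below. The second follows from the first, \eqref{eq:g} and Assumption~\ref{as:risk}:
\begin{equation}\label{eq:lip}
\norm{f_\Theta-f_{\Theta'}}_\infty\le B\norm{\Theta-\Theta'}_A,\qquad
\norm{G(\Theta)-G(\Theta')}\le(1+\beta B^2)\norm{\Theta-\Theta'}_A .
\end{equation}
For $\xi\sim N(0,I_p)$, Gaussian concentration gives $\P(\norm{A_i\xi}>\norm{A_i}_{\mathrm F}+t)\le e^{-t^2/2}$. A union bound then yields
\begin{equation}\label{eq:gauss}
\big(\E\norm{\xi}_A^8\big)^{1/8}\lesssim\sqrt{\deff}.
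\end{equation}
Finally, put
\[
\omega_l=\norm{Z^l}_A\big(\norm{V^l}+\norm{Z^l}_A\big),\qquad \Gamma_l=\ip{r^l}{f_{V^l}}+\frac\lambda2\norm{V^l}^2 .
\]
By \eqref{eq:lip}, we have $\norm{f_{\Theta^l}-f_{V^l}}_\infty\le\omega_l$.

\begin{lemma}\label{lem:moments}
For every $l$, whatever the value of $Z^l$,
\begin{align}
\norm{V^{l+1}}^2&\le\norm{V^l}^2-4\eta\Gamma_l+6\eta\omega_l+4\eta^2\norm{V^l}^2,\label{eq:virial}\\
\norm{V^{l+1}}^2&\le(1-\lambda\eta)\norm{V^l}^2+\eta\big(8+60\norm{Z^l}_A^2/\lambda\big).\label{eq:contract}
\end{align}
The $L^8$ norms of $\norm{V^l}$ and $\norm{\Theta^l}_A$ are $O(\lambda^{-1/2})$, and $\E\omega_l\lesssim\eps$. Moreover, there is an absolute constant $C_1\ge1$ such that, with $R=C_1/\sqrt\lambda$, the event
\[
\cE_l=\big\{\norm{V^l}\le R/2,\ \ \norm{Z^l}_A\le C_1\zeta/2\big\}
\]
has probability at least $1-1/m$. On $\cE_l$ we have $\norm{\Theta^l}_A\le R$.
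\end{lemma}

\begin{proof}
We drop the index $l$. By \eqref{eq:g},
\[
\ip{V}{\lambda V+G(\Theta)}\ge2\Gamma-\omega,\qquad
\norm{\lambda V+G(\Theta)}^2\le(2\norm{V}+\norm{Z}_A)^2\le4\norm{V}^2+4\omega .
\]
Expanding the square in \eqref{eq:split} gives \eqref{eq:virial}. Convexity gives $\ip{r}{f_\Theta}\ge L(f_\Theta)-L(0)\ge-2$, so $\Gamma\ge\frac\lambda2\norm{V}^2-2-\omega$. Substituting this into \eqref{eq:virial}, and using $4\eta\le\lambda/2$ and $10\omega\le\frac\lambda2\norm{V}^2+60\norm{Z}_A^2/\lambda$, proves \eqref{eq:contract}.

Since $J(V^0)\le2$, we have $\norm{V^0}^2\le4/\lambda$. Iterating \eqref{eq:contract} gives
\begin{equation}\label{eq:unrolled}
\norm{V^l}^2\le\frac{12}\lambda+\frac{60}\lambda\sum_{i<l}\eta(1-\lambda\eta)^{l-1-i}\norm{Z^i}_A^2 .
\end{equation}
Each $\norm{Z^i}_A^2$ is an average of $m$ i.i.d.\ variables. By \eqref{eq:gauss}, it has $L^4$ norm $O(\zeta^2)$ and standard deviation $O(\zeta^2/\sqrt m)$. As $\zeta^2\le\lambda$, Minkowski's inequality shows that the right side of \eqref{eq:unrolled} has $L^4$ norm $O(1/\lambda)$ and standard deviation $O(1/(\lambda\sqrt m))$. This gives the moment bounds, including $\E\omega_l\lesssim\zeta/\sqrt\lambda\le\eps$. Chebyshev's inequality gives the bound on $\P(\cE_l)$.
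\end{proof}

\subsection{A Suboptimal Residual Cannot Persist}\label{app:unstable}

Let $N=\lceil C_2T/\eta\rceil$, where the absolute constant $C_2\ge1$ is fixed in the next proof. The movement of the residual in the window starting at step $k$ is
\[
D_k=\sum_{l=k}^{k+N-1}\eta\norm{r^l-r^k}_1^2 .
\]

\begin{lemma}\label{lem:unstable}
For every fixed $k$, we have $\P(\kappa_k\ge\lambda+\alpha,\ D_k\le\alpha/100)\lesssim m^{-1/2}$.
\end{lemma}

\begin{proof}
Relabel time so that the window starts at $0$. Condition on the past, and assume that $\cE_0$ holds and $\kappa_0\ge\lambda+\alpha$. Define
\[
\Phi(u)=-\ip{r^0}{\Psi(u)}-\frac\lambda2\norm{u}^2,\qquad
Q(u)=\frac{2\Phi(u)}{\norm{u}^2}=\frac{\ip{u}{\nabla\Phi(u)}}{\norm{u}^2},
\]
and choose a unit vector $u^*$, measurably in the past, with $Q(u^*)\ge\alpha$. The map $\nabla\Phi(u)=-g(u;r^0)-\lambda u$ is $2$-Lipschitz and vanishes at $0$. If $P_u$ denotes the projection orthogonal to $u$, then
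\[
\nabla Q(u)=\frac{2P_u\nabla\Phi(u)}{\norm{u}^2}=-\frac{2P_u\,g(u;r^0)}{\norm{u}^2}.
\]
Hence $\norm{\nabla Q(u)}\le2/\norm{u}$, and $\nabla Q$ is $O(\norm{u}^{-2})$-Lipschitz on the ball of radius $\norm{u}/2$ around $u$.

\emph{Step 1: some neurons receive favorable noise.} On $\cE_0$, at least $m/2$ neurons have $\norm{v_j^0}\le R$ and $\norm{z_j^0}_A\le C_1\zeta$. Fix one of them and drop the index $j$. Let $l_0=\lceil\alpha/(200\eta)\rceil$ and $t_0=\eta l_0$, so that $t_0\in[\alpha/200,\alpha/100]$. Put $b=(Ru^*-v^0)/t_0$ and
\[
\tilde\xi^l=\xi^l-\mathbf 1\{l<l_0\}\,\eta b/\sigma,\qquad
\tilde z^0=z^0,\qquad \tilde z^{l+1}=(1-\lambda\eta)\tilde z^l+\sigma\tilde\xi^l .
\]
Call the neuron \emph{favorable} if
\begin{equation}\label{eq:favorable}
\sum_{l=0}^{N}\eta e^{-\alpha\eta l/2}\norm{\tilde z^l}_A^2\le C_3\zeta^2/\alpha .
\end{equation}
Consider the law $\tilde\P$ under which the $\tilde\xi^l$ are independent standard Gaussians. Under it, \eqref{eq:gauss} bounds the mean of $\norm{\tilde z^l}_A^2$ by $O(\zeta^2)$. By Markov's inequality, \eqref{eq:favorable} has $\tilde\P$-probability at least $1/2$, for an absolute constant $C_3$ that does not depend on $N$.

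The laws $\tilde\P$ and $\P$ differ by a Gaussian shift. Since $\sigma^2\ge\tau\eta$, the squared length of this shift is
\[
\frac{l_0\eta^2\norm{b}^2}{\sigma^2}\le\frac{4R^2}{\tau t_0}\lesssim H .
\]
The second moment of $d\tilde\P/d\P$ is the exponential of this squared length. Cauchy--Schwarz therefore shows that the neuron is favorable with probability at least $\pi_0=e^{-C_4H}$, for an absolute constant $C_4$.

Given the past, being favorable depends only on the neuron's own noise, so these events are independent across neurons. By Chebyshev's inequality, at least $\pi_0m/4$ neurons are favorable, except with probability $8/(\pi_0m)\lesssim m^{-1/2}$.

The next two steps are deterministic. Consider a favorable neuron, and assume $D_0\le\alpha/100$. The vectors $u^l=\theta^l-\tilde z^l$ satisfy $u^0=v^0$ and
\begin{equation}\label{eq:u}
u^{l+1}=u^l-\eta\big(\lambda u^l+g(\theta^l;r^l)\big)+\mathbf 1\{l<l_0\}\,\eta b .
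\end{equation}

\emph{Step 2: a favorable neuron reaches the direction $u^*$.} For $l\le l_0$, the point $v^0+\eta lb$ lies on the segment from $v^0$ to $Ru^*$, so its norm is at most $R$. By \eqref{eq:g} and \eqref{eq:u},
\[
\norm{u^l-v^0-\eta lb}\le\sum_{i<l}\eta\big(2\norm{u^i}+\norm{\tilde z^i}_A\big).
\]
Cauchy--Schwarz, \eqref{eq:favorable} and \eqref{eq:small} give $\sum_{i<l_0}\eta\norm{\tilde z^i}_A\lesssim\zeta\le\sqrt c\,\alpha R$. By induction, $\norm{u^l}\le2R$ for $l\le l_0$, and
\[
\norm{u^{l_0}-Ru^*}\le4Rt_0+O(\sqrt c\,\alpha R)\le\alpha R/16 .
\]
Consequently $\norm{u^{l_0}}\ge15R/16$, and the bound on $\nabla Q$ gives $Q(u^{l_0})\ge3\alpha/4$.

\emph{Step 3: it then grows exponentially.} We claim that for $l_0\le l\le N$,
\begin{equation}\label{eq:growth}
Q(u^l)\ge\alpha/2,\qquad \norm{u^l}\ge\tfrac R2e^{\alpha\eta l/4}.
\end{equation}
This holds at $l_0$. Suppose it holds up to some $l<N$. For $l_0\le i\le l$, write \eqref{eq:u} as $u^{i+1}=u^i+\eta(\nabla\Phi(u^i)+e^i)$, where $e^i=g(u^i;r^0)-g(\theta^i;r^i)$. By \eqref{eq:g}, the relative error $\delta_i=\norm{e^i}/\norm{u^i}$ is at most $\norm{r^i-r^0}_1+\norm{\tilde z^i}_A/\norm{u^i}$. The induction hypothesis and \eqref{eq:favorable} give
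\begin{equation}\label{eq:delta}
\sum_{i=l_0}^l\eta\delta_i^2\le2D_0+\frac{8C_3\zeta^2}{\alpha R^2}\le\frac\alpha{32}.
\end{equation}
In particular $\eta\delta_i\le\sqrt\eta$, so $\norm{u^{i+1}-u^i}\le\eta(2+\delta_i)\norm{u^i}\le\norm{u^i}/2$. With $w=P_{u^i}\nabla\Phi(u^i)$, Taylor's formula yields
\[
Q(u^{i+1})-Q(u^i)\ge\frac{2\eta\,(\norm{w}^2+\ip{w}{e^i})}{\norm{u^i}^2}-O\big(\eta^2(1+\delta_i^2)\big)\ge-\eta\delta_i^2-O(\eta^2),
\]
where we used $\norm{w}^2+\ip{w}{e^i}\ge-\norm{e^i}^2/4$. Sum over $i$, and use \eqref{eq:delta} together with $\eta^2N\le2C_2\eta T\le2C_2c\alpha$. For $c$ small in terms of $C_2$, this gives $Q(u^{l+1})\ge\alpha/2$.

For the norm, let $x=\ip{u^i}{u^{i+1}-u^i}/\norm{u^i}^2$. Then $x\ge\eta(Q(u^i)-\delta_i)$ and $|x|\le\eta(2+\delta_i)\le1/2$. Using $\delta_i\le\alpha/8+2\delta_i^2/\alpha$, we obtain
\[
\ln\frac{\norm{u^{i+1}}}{\norm{u^i}}\ge\ln(1+x)\ge x-x^2\ge\frac{\alpha\eta}4-\frac{3\eta\delta_i^2}\alpha .
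\]
Summing and using \eqref{eq:delta} gives
\[
\norm{u^{l+1}}\ge\tfrac{15R}{16}\,e^{-3/32-\alpha t_0/4}\,e^{\alpha\eta(l+1)/4}\ge\tfrac R2e^{\alpha\eta(l+1)/4},
\]
which proves \eqref{eq:growth}.

\emph{Step 4: the norm bound is violated.} We have $\norm{u^N-v^N}=\norm{z^N-\tilde z^N}\le t_0\norm{b}\le2R$, and $\alpha\eta N\ge C_2H$. If at least $\pi_0m/4$ neurons are favorable and $D_0\le\alpha/100$, then
\[
\norm{V^N}^2\ge\frac{e^{-C_4H}}4\Big(\frac R2e^{C_2H/4}-2R\Big)^2>R^2,
\]
provided $C_2$ is large enough in terms of $C_4$. Thus $\cE_N$ fails. The event in the lemma therefore has probability at most $\P(\cE_0^c)+O(m^{-1/2})+\P(\cE_N^c)\lesssim m^{-1/2}$.
\end{proof}

\subsection{The Residual Moves Slowly}\label{app:slow}

Define $h\in[\eta,2\eta]$ by $e^{-\lambda h}=1-\lambda\eta$. For $t\in[lh,(l+1)h]$, let
\begin{equation}\label{eq:interp}
d\theta_j(t)=-\big(\lambda\theta_j(t)+g(\theta_j^l;r^l)\big)\,dt+\sqrt{2\tau}\,dB_j(t),\qquad \Theta(lh)=\Theta^l,
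\end{equation}
where the $B_j$ are independent Brownian motions. Solving this linear equation over one interval gives exactly a noisy step of \eqref{eq:alg}. Write $\mu_t$ for the law of $\Theta(t)$, and $\Delta_t=G(\Theta^l)-G(\Theta(t))$ for the discretization error.

The increment $\Theta(t)-\Theta^l$ is a drift of seminorm at most $2\eta\norm{\Theta^l}_A$ plus Gaussian noise of variance at most $\sigma^2$ per coordinate. By Lemma~\ref{lem:moments} and \eqref{eq:gauss}, $\norm{\Theta(t)-\Theta^l}_A$ has $L^8$ norm $O(\sqrt\eta)$. Hence \eqref{eq:lip} and H\"older's inequality give
\begin{equation}\label{eq:disc}
\E\norm{\Delta_t}^2\lesssim\beta^2\eta/\lambda^2 .
\end{equation}

Let $\cN=N(0,s^2I_{mp})$. The free energy per neuron of a law $\mu$ on $\R^{mp}$ is
\[
\cF(\mu)=\E_\mu L(f_\Theta)+\frac\tau m\KL(\mu\,|\,\cN)\ge0 .
\]
Initially the second term equals $\frac\lambda2\norm{V^0}^2$. Therefore $\cF(\mu_0)\le J(V^0)+\E\omega_0\lesssim1$, with no dependence on $p$.

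\begin{lemma}\label{lem:dissipation}
Start \eqref{eq:interp} at a time $t_1\in h\mathbb N$ from any law of finite free energy, and let $\nu_t$ be the law at time $t$. For $t_1\le t\le t_2$ with $t_1<t_2$,
\[
\frac{W_2^2(\nu_{t_1},\nu_t)}{t_2-t_1}\le2\cF(\nu_{t_1})-2\cF(\nu_{t_2})+\int_{t_1}^{t_2}\E\norm{\Delta_{t'}}^2\,dt' .
\]
\end{lemma}

\begin{proof}
For $t\in(lh,(l+1)h]$, the law $\nu_t$ is a Gaussian convolution of a law with finite second moment. It therefore has a smooth density, and its Fisher information relative to $\cN$ is locally bounded in $t$. Condition on $\Theta^l$ and average the Fokker--Planck equation, as in \cite{vw19}. This shows that $\nu_t$ solves the continuity equation with velocity
\[
U_t(\Theta)=-G(\Theta)-\tau\nabla\ln\frac{d\nu_t}{d\cN}(\Theta)-\bar\Delta_t(\Theta),\qquad
\bar\Delta_t(\Theta)=\E[\Delta_t\mid\Theta(t)=\Theta],
\]
where $\nabla$ is the usual gradient on $\R^{mp}$. In the normalized inner product, the chain rule along absolutely continuous curves \cite[Sections 10.1.2 and 10.4]{ags08} reads
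\begin{equation}\label{eq:chain}
\frac d{dt}\cF(\nu_t)=\E\ip{-U_t-\bar\Delta_t}{U_t}\le-\frac12\E\norm{U_t}^2+\frac12\E\norm{\Delta_t}^2 .
\end{equation}

We check that $\cF(\nu_t)$ has no jump as $t\downarrow lh$. The risk term is continuous, and relative entropy is lower semicontinuous. For the reverse inequality, compare \eqref{eq:interp} with the Ornstein--Uhlenbeck kernel, which preserves $\cN$. The two kernels are Gaussian with the same covariance, so the chain rule for relative entropy and data processing give
\[
\KL(\nu_t\,|\,\cN)\le\KL(\nu_{lh}\,|\,\cN)+\frac{m(t-lh)}{2\tau}\,\E\norm{G(\Theta^l)}^2 .
\]
We may thus integrate \eqref{eq:chain} over $[t_1,t_2]$. Finally, $W_2(\nu_{t_1},\nu_t)\le\int_{t_1}^{t_2}(\E\norm{U_{t'}}^2)^{1/2}dt'$ by \cite[Theorem 8.3.1]{ags08}, and Cauchy--Schwarz completes the proof.
\end{proof}

The next lemma passes from the movement of laws to the movement of trajectories. It bounds the cost of conditioning by an entropy, a device also used in correlation rounding \cite{rt12}.

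\begin{lemma}\label{lem:slow}
We have $\frac1K\sum_{k<K}\E D_k\lesssim\alpha^2$.
\end{lemma}

\begin{proof}
Write $F_l=\cF(\mu_{lh})$, and fix $k\le l\le k+N$. Partition $[-1,1]^n$ into $(2nm)^n$ cubes of $\ell_1$-diameter $1/m$. Let $S$ be the cube containing $r^k$, let $\bar r_S$ be its center, and let $\mu_t^S$ be the conditional law of $\Theta(t)$ given $S$. For $t\ge kh$,
\[
\E\,\cF(\mu_t^S)=\cF(\mu_t)+\frac\tau m\,I\big(S;\Theta(t)\big),\qquad 0\le I\big(S;\Theta(t)\big)\le n\ln(2nm),
\]
where $I$ denotes mutual information. Since $\tau\le1$ and $m\ge e^{CH}\ge(3n)^C$, the extra term is $O(m^{-1/2})$.

Given $S$, the process still follows \eqref{eq:interp} after time $kh$. Apply Lemma~\ref{lem:dissipation} conditionally on $S$, average over $S$, and use \eqref{eq:disc}. This gives
\begin{equation}\label{eq:W}
\E\,W_2^2(\mu_{kh}^S,\mu_{lh}^S)\le M_k:=2Nh\Big(F_k-F_{k+N}+C_5m^{-1/2}+\frac{C_5\beta^2T\eta}{\lambda^2}\Big)
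\end{equation}
for an absolute constant $C_5$.

Given $S$, draw $(\Theta,\Theta')$ from an optimal coupling of $\mu_{kh}^S$ and $\mu_{lh}^S$. Then $(S,\Theta)$ has the law of $(S,\Theta^k)$, and $(S,\Theta')$ has the law of $(S,\Theta^l)$. In particular, both $r(\Theta)$ and $r^k$ lie in the cube $S$. Two applications of the triangle inequality give
\[
\E\norm{r^l-r^k}_1^2\lesssim\E\norm{r^l-\bar r_S}_1^2+m^{-2}
=\E\norm{r(\Theta')-\bar r_S}_1^2+m^{-2}
\lesssim\E\norm{r(\Theta')-r(\Theta)}_1^2+m^{-2}.
\]
By Lemma~\ref{lem:moments}, both $\norm{\Theta}_A$ and $\norm{\Theta'}_A$ are at most $R$, except with probability $2/m$. When they are, \eqref{eq:lip} gives $\norm{r(\Theta')-r(\Theta)}_1\le\beta R\norm{\Theta'-\Theta}$. In any case this distance is at most $2$. Summing over $l$ and using \eqref{eq:W}, we obtain
\begin{equation}\label{eq:Dk}
\E D_k\lesssim T\big(\beta^2M_k/\lambda+1/m\big).
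\end{equation}

Lemma~\ref{lem:dissipation} and \eqref{eq:disc} also show that $F_k\le F_0+O(\beta^2T\eta/\lambda^2)\lesssim1$ for $k\le N$. Since the free energy is non-negative, telescoping gives
\[
\sum_{k<K}(F_k-F_{k+N})\le\sum_{k<N}F_k\lesssim T/\eta .
\]
Averaging \eqref{eq:Dk} over $k$, and using $Nh\lesssim T$, we conclude that
\[
\frac1K\sum_{k<K}\E D_k\lesssim\frac{\beta^2T^3}{\lambda K\eta}+\frac{\beta^4T^3\eta}{\lambda^3}+\frac{\beta^2T^2}{\lambda\sqrt m}.
\]
Each term is at most $\alpha^2$ by \eqref{eq:params}. For the last one, note that $T^2/(\lambda\alpha^2)\le H^4$ by \eqref{eq:small}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:finish}

\paragraph{The noisy phase.} Since $\kappa_k\le1$, Lemmas~\ref{lem:unstable} and~\ref{lem:slow} and Markov's inequality give
\begin{equation}\label{eq:kappa}
\frac1K\sum_{k<K}\E(\kappa_k-\lambda)_+\le\alpha+O(m^{-1/2})+\frac{100}{\alpha K}\sum_{k<K}\E D_k\lesssim\alpha .
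\end{equation}
Telescoping \eqref{eq:virial} and using Lemma~\ref{lem:moments} gives
\begin{equation}\label{eq:Gamma}
\frac1K\sum_{k<K}\E\Gamma_k\le\frac{\norm{V^0}^2}{4K\eta}+O\Big(\eps+\frac\eta\lambda\Big)\lesssim\eps .
\end{equation}

Let $\hat J_l=L(f_{\Theta^l})+\frac\lambda2\norm{V^l}^2$. Take any network $\Theta'$, of any width, with $J(\Theta')\le2$. It satisfies $\norm{\Theta'}^2\le4/\lambda$, and homogeneity gives $-\ip{r^k}{f_{\Theta'}}\le\frac{\kappa_k}2\norm{\Theta'}^2$. By convexity of $L$,
\[
\hat J_k-J(\Theta')\le\ip{r^k}{f_{\Theta^k}-f_{\Theta'}}+\frac\lambda2\big(\norm{V^k}^2-\norm{\Theta'}^2\big)
\le\Gamma_k+\omega_k+\frac2\lambda(\kappa_k-\lambda)_+ .
\]
Since $J(0)\le2$, the infimum of $J(\Theta')$ over such networks is $J^*$.

Now let $k$ be uniform on $\{0,\dots,K-1\}$. By \eqref{eq:kappa} and \eqref{eq:Gamma}, the variable $\hat J_k+\omega_k-J^*$ has mean $O(\eps)$. It is non-negative, because $\hat J_k+\omega_k\ge J(V^k)\ge J^*$. Also $\E\norm{Z^k}^2=s^2p$. By Markov's inequality and Lemma~\ref{lem:moments}, with probability at least $0.99$,
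\begin{equation}\label{eq:switch}
\hat J_k\le J^*+O(\eps),\qquad \norm{Z^k}^2\lesssim s^2p,\qquad\text{and $\cE_k$ holds.}
\end{equation}

\paragraph{The noiseless phase.} Assume \eqref{eq:switch}, and switch off the noise at step $k$. The decomposition \eqref{eq:split} continues with $Z^{l+1}=(1-\lambda\eta)Z^l$. Thus $\norm{Z^l}_A\lesssim\zeta(1-\lambda\eta)^{l-k}$, and \eqref{eq:contract} gives $\norm{V^l}\lesssim\lambda^{-1/2}$ for all $l\ge k$.

The update from $V^l$ to $V^{l+1}$ is a gradient step on
\[
V\mapsto L(f_{V+Z^l})+\frac\lambda2\norm{V}^2 .
\]
By \eqref{eq:lip}, the gradient of this function is $O(\beta/\lambda)$-Lipschitz on a ball containing both points. Since $\eta\le c\lambda/\beta$, the step does not increase its value. Replacing $Z^l$ by $Z^{l+1}$ then changes the risk by at most $O(\lambda^{-1/2})\cdot\lambda\eta\norm{Z^l}_A$, again by \eqref{eq:lip}. Summing the geometric series gives
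\[
\hat J_l\le\hat J_k+O(\zeta/\sqrt\lambda)\le J^*+O(\eps)\qquad\text{for all }l\ge k .
\]
At $l=k+K'$ we have $\norm{Z^l}\le\norm{Z^k}/(3p)\lesssim s\le\eps$. Therefore
\[
J(\Theta^{\mathrm{out}})\le\hat J_l+\lambda\norm{Z^l}\big(\norm{V^l}+\norm{Z^l}\big)\le J^*+O(\eps),
\]
which proves the theorem.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Fix a unit vector $u\in\R^p$. Take $n=1$, $L(f)=\ln(1+e^{-f})$, $A_1=\sqrt{D/p}\,I_p$, and
\[
\psi_1(z)=\tfrac15\,\chi(z)_+^2,\qquad \chi(z)=\ip{u}{z}-\norm{z}/2 .
\]
The function $\psi_1$ is $C^1$ and $2$-homogeneous. Where $\chi>0$, its Hessian $\frac25(\nabla\chi\nabla\chi^\top+\chi\nabla^2\chi)$ has norm at most $\frac25(\frac94+\frac14)=1$. Hence both assumptions hold. A single neuron $tu$ with $t^2=80p/D$ has output $4$, so $J^*\le\ln(1+e^{-4})+0.1<0.12$.

As long as no neuron has entered the cone $\{\chi>0\}$, the output and all gradients $g$ vanish, and $J\ge\ln2>J^*+1/2$. Up to the first entry, the iterates coincide with those of \eqref{eq:alg} with $g=0$, which are rotationally invariant. The cone has spherical measure at most $e^{-p/8}$, and $p/8=D/(3200\lambda)$. A union bound over the $m$ neurons and $M$ iterates completes the proof.\qed

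\section{Proofs of Section~\ref{sec:margin}}

\begin{proof}[Proof of Corollary~\ref{cor:margin}]
Let $C\ge1$ be the constant of Theorem~\ref{thm:main}, and set
\[
\lambda=\frac{\gamma_0}2,\qquad \eps_1=\frac{\eps\gamma_0}4,\qquad \eps_0=\frac{\eps_1}{C+1},\qquad \beta=\frac{\ln(1+n)}{\eps_0}.
\]
With $q(f)=\min_iy_if_i$, the risk \eqref{eq:softmax} satisfies
\begin{equation}\label{eq:hinge}
(1-q(f))_+\le L(f)\le(1-q(f))_++\eps_0 .
\end{equation}
Its gradient has $\ell_1$ norm at most $1$, and $0\le\ip{w}{\nabla^2L(f)w}\le\beta\norm{w}_\infty^2$ for all $w$. Hence Assumption~\ref{as:risk} holds. Rescaling networks of nearly optimal margin so that $q=1$ shows that $J^*\le\lambda/\gamma^*+\eps_0$.

Apply Theorem~\ref{thm:main} with accuracy $\eps_0$, the largest permitted $s$ and $\eta$, and the smallest permitted $K$. Since $\beta\le\deff/\eps_0$, the width and the number of steps are as claimed. Write $q=q(f_{\Theta^{\mathrm{out}}})$ and $B=\norm{\Theta^{\mathrm{out}}}^2/2$. By \eqref{eq:hinge}, with probability at least $0.99$,
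\[
(1-q)_++\lambda B\le\lambda/\gamma^*+\eps_1 .
\]
Dropping the first term and using $\gamma^*\le1$ gives $B\le(1+2\eps_1/\gamma_0)/\gamma^*$. On the other hand, $B\ge q/\gamma^*$ by the definition of $\gamma^*$, so $(1-q)(1-\lambda/\gamma^*)\le\eps_1$. Since $\lambda/\gamma^*\le1/2$, this gives $q\ge1-2\eps_1$. Therefore
\[
\gamma(\Theta^{\mathrm{out}})=\frac qB\ge\frac{1-2\eps_1}{1+2\eps_1/\gamma_0}\,\gamma^*\ge\Big(1-\frac{4\eps_1}{\gamma_0}\Big)\gamma^*=(1-\eps)\gamma^* .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:relu}]
Let $\gamma$ and $\gamma^*$ refer to the neurons $\rho\,\phi_\rho(a,\ip{w}{x_i})$. The bound $|\phi_\rho(a,u)-au_+|\le\rho a^2/4$ implies
\[
\big|\gamma(\Theta)/\rho-\gamma_\relu(\Theta)\big|\le\rho/2\qquad\text{for all }\Theta\ne0 .
\]
In particular, $\gamma^*\ge\rho(\gamma_\relu^*-\rho/2)\ge\rho\gamma_0/2$. Apply Corollary~\ref{cor:margin} with this lower bound, accuracy $\eps/2$, $p=d+1$, and $\deff\le2+\ln(3n)$. This gives the stated width and number of steps. With probability at least $0.99$,
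\[
\gamma_\relu(\Theta^{\mathrm{out}})\ge\Big(1-\frac\eps2\Big)\Big(\gamma_\relu^*-\frac\rho2\Big)-\frac\rho2\ge\Big(1-\frac\eps2\Big)\gamma_\relu^*-\rho\ge(1-\eps)\gamma_\relu^* .\qedhere
\]
\end{proof}

\end{document}
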